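# Global Convergence of Expectation-Maximization for Overspecified Mixed Linear Regression with Many Components and Learned Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture models are often fitted with more components than the data contain. Luo and Hashemi (2026) analyzed the Expectation-Maximization (EM) algorithm when a symmetric two-component Mixed Linear Regression (MLR) is fitted to one-component data. Their finite-sample theorem keeps the mixing weights fixed, and they left the case of more components open. We remove both restrictions.

We fit $k$ unconstrained components to a single $d$-dimensional regression. EM learns the weights and reuses one sample of size $n$. From every initialization, after a burn-in of $k^{o(1)}$ steps, the truncated Wasserstein error at step $t$ is
$$O\big(t^{-1/2}+(kd\log^2 n/n)^{1/4}\big)$$
with an absolute constant, provided $n\ge k^{1+o(1)}d\log^2n$. The order $t^{-1/2}$ is sharp at the population level.

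For the symmetric model with learned weights, we obtain $O(t^{-1/2}+(d/n)^{1/4})$ whenever $n\gtrsim d$. We also show that, from a start of constant norm, a small weight imbalance $\beta_0$ shrinks to order $|\beta_0|^{3/2}$. For $|\beta_0|\gtrsim(d/n)^{1/6}$, the error over an explicit range of steps then has exact order $|\beta_0|^{-3/2}\sqrt{d/n}$, whereas fixed weights give $|\beta_0|^{-1}\sqrt{d/n}$.

## 1 Introduction

The number of components in a mixture is rarely known, so it is usually chosen generously. The Fisher information then degenerates, EM stops being a contraction, and estimation slows down. Sharp accounts of this effect have mostly concerned two components with opposite parameters and fixed weights. In practice EM moves every component separately, updates the weights, and runs on one data set. We analyze that algorithm when the data follow a single linear regression.

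### 1.1 Related Work

**Two symmetric components.** Dwivedi et al. (2020) found that overspecified Gaussian mixtures with fixed weights have error $\sqrt{d/n}$ if the weights are unbalanced and about $(d/n)^{1/4}$ if they are balanced. Wu and Zhou (2021), Weinberger and Bresler (2022), and, for MLR, Kwon et al. (2021) treat weak separation with known weights. Luo and Hashemi (2025) allow unknown weights, with finite-sample guarantees for noiseless data.

Our starting point is Luo and Hashemi (2026), cited below as LH. Their Theorem 5.1 shows that population EM reaches accuracy $\rho$ in $O(\rho^{-2})$ steps from balanced weights and in $O(\log(1/\rho))$ steps otherwise. Their Theorem 6.1 gives the two statistical rates for fixed weights. Their Section 7.3 asks for accuracy, time and sample guarantees with more components.

**Many components.** Kwon and Caramanis (2020) prove local convergence for well-separated MLR. Xu, Fazel and Du (2024) fit many Gaussians with fixed weights to one Gaussian by population gradient EM, and bound the KL loss by $O(t^{-1/2})$ with a constant that depends on the start. Zhou et al. (2025) extend this approach to well-separated Gaussian mixtures. Candocia et al. (2026) extend it to gated linear experts, at the population level and from a least-squares warm start.

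Balanov and Bendory (2026) prove that population EM with free weights converges for univariate Gaussian mixtures. They allow any finite true mixture but give no rate. Linear rates are known for specially structured Gaussian fits (Assylbekov et al., 2025) and, locally, for modified gradient methods (Wang et al., 2026). We know of no earlier global rate for ordinary EM on overspecified MLR with $k$ free components, at either the population or the finite-sample level.

### 1.2 Technical Overview

Section 2 defines the models, and Section 3 studies one EM step. Sections 4 and 5 contain the population and finite-sample theorems. Section 6 treats weakly separated data. Complete proofs are in the appendices. Our contributions are:

- **Any number of components.** We prove a global rate for EM with learned weights on a reused sample (Theorems 4.1(a) and 5.1(a)). This answers the question of LH when the truth has one component.
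- **Learned weights in the symmetric model.** We determine the order of the limiting imbalance and of the population iteration count, and derive the corresponding statistical error (Theorems 4.1(b) and 5.1(b)).
- **A bound on the loss by the progress of one step.** Proposition 4.2 needs no bound on the parameters and no lower bound on the weights. It starts from the Stein identity of Xu, Fazel and Du (2024). We add a clipped form of that identity and a multiscale argument that controls distant components.

## 2 Problem Setup

We observe $n$ independent pairs with $x\sim\mathcal N(0,I_d)$ and $y\mid x\sim\mathcal N(x^\top\theta^*,\sigma^2)$, where $\sigma$ is known.

The *free model* is $\sum_{j=1}^k\pi_j\mathcal N(x^\top\theta_j,\sigma^2)$, with $k\ge2$ and all $\pi_j>0$. We write $G=(\pi_j,\theta_j)_{j\le k}$. The *symmetric model* of LH has $k=2$, $\theta_1=-\theta_2=\theta$ and $\theta^*=0$.

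EM for the free model commutes with the substitutions $y\mapsto(y-x^\top\theta^*)/\sigma$ and $\theta_j\mapsto(\theta_j-\theta^*)/\sigma$. We therefore take $\theta^*=0$ and $\sigma=1$ throughout.

**Notations.** $P$ is expectation over $(x,y)$, $P_n$ is the sample average, and $\|\cdot\|_p$ is the $L^p(P)$ norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $O,\lesssim,\asymp$ hide only such constants.

### 2.1 EM Updates

Put
$$m_j=x^\top\theta_j,\qquad \ell_j=e^{ym_j-m_j^2/2},\qquad L=\sum_j\pi_j\ell_j,\qquad w_j=\pi_j\ell_j/L .$$
For a set $A$ of indices, let $\pi(A)=\sum_{j\in A}\pi_j$ and $w_A=\sum_{j\in A}w_j$. In the free model, the EM step $G\mapsto G^+$ is
$$\pi_j^+=P_nw_j,\qquad \theta_j^+=\big(P_n[w_jxx^\top]\big)^{-1}P_n[w_jyx].$$

In the symmetric model, write $\beta=\pi_1-\pi_2=\tanh\nu$ and $\hat\Sigma=P_n[xx^\top]$. The step is
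$$\theta^+=M_n(\theta,\nu)=\hat\Sigma^{-1}P_n[\tanh(yx^\top\theta+\nu)\,yx],\qquad \beta^+=N_n(\theta,\nu)=P_n\tanh(yx^\top\theta+\nu).$$

Every step uses the same sample. Population EM, with maps $M$ and $N$, replaces $P_n$ by $P$.

### 2.2 Auxiliary Quantities

The population loss $F(G)=-P\log L$ is the KL divergence from the truth to the fit. Its empirical version is $F_n(G)=-P_n\log L$. We measure parameter error by the truncated Wasserstein distance
$$W(G)=\Big(\sum_j\pi_j\min\{\|\theta_j\|^2,1\}\Big)^{1/2}.$$
Every component with $\pi_j>W^2$ satisfies $\|\theta_j\|\le W/\sqrt{\pi_j}$. In the symmetric model we put $\alpha=\|\theta\|$, so that $W=\min\{\alpha,1\}$.

Iterates are written $G^t,\theta^t,\alpha_t,\beta_t$. The least-squares estimate is $\hat\theta=\hat\Sigma^{-1}P_n[yx]$. For $\delta\in(0,1/2)$ define
$$\varepsilon=\sqrt{\frac{d+\log(1/\delta)}n},\qquad \varepsilon_k=\sqrt{\frac{kd\log^2(n/\delta)}n},\qquad \Gamma_k=e^{C_0\sqrt{\log(3k)\log\log(3k)}}=k^{o(1)},$$
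where $C_0$ is a sufficiently large absolute constant. For $\beta_0\neq0$, the *effective imbalance* is
$$\gamma=|\beta_0|\min\big\{1,\sqrt{|\beta_0|/\alpha_0}\big\}.$$

## 3 Population EM Updates

For fixed $(x,y)$, let $m$ take the value $m_j$ with probability $w_j$. Write $\mathbb E_w$ and $\mathrm{Cov}_w$ for expectation and covariance under this law.

**Fact 3.1 (Descent).** Let $\Delta=F(G)-F(G^+)$. Then $F(G^+)\le\log k$ and
$$\Delta\ge \mathrm{KL}(\pi^+\|\pi)+\max_{0\le s\le1}\ s\,P\,\mathbb E_w\big[(1-s/2)m^2-ym\big].$$
The same holds for finite-sample EM, with $F_n$ and $P_n$ in place of $F$ and $P$.

For $B\in[1,\infty]$, let $\tilde m$ be $m$ clipped to $[-B,B]$, and define
$$g=\mathbb E_w\tilde m,\qquad q=\mathbb E_w\tilde m^2,\qquad J=Pg^2 .$$

**Proposition 3.2 (Clipped Stein Inequalities).** For every $G$ and $B$, we have $Pq\le J+\sqrt J$. If $B=\infty$, then $P[q-yg]=J$. If $B=16b$ with $b\ge1$, and $\kappa=P[y^2\mathbf 1\{|y|>b\}]$, then
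$$P[q-yg]\ge J/2-5B\kappa,\qquad P(q-yg)^2\le CB^2(J+B\kappa).$$

*Remark.* The identity for $B=\infty$ is the regression form of the identity of Xu, Fazel and Du (2024). The clipped version bounds a second moment in terms of a mean, which lets us pass to a finite sample uniformly over unbounded parameters.

In the symmetric model, LH show that $M(\theta,\nu)=\bar\alpha\,\theta/\alpha$ and $N(\theta,\nu)=\bar\beta$, where
$$\bar\alpha=\mathbb E[X\tanh(\alpha X+\nu)],\qquad\bar\beta=\mathbb E\tanh(\alpha X+\nu),$$
and $X$ is a product of two independent standard normals. We use the following variant of their expansions.

**Fact 3.3 (Symmetric Updates).** For $0<\alpha\le2$, and for $\beta\ne0$ in the second line,
$$\frac{1-\beta^2}{\sqrt{1+C\alpha^2}}\le\frac{\bar\alpha}\alpha\le1-c(\alpha^2+\beta^2),\qquad \frac{\bar\alpha}\alpha=1-\beta^2-3\alpha^2+O(\alpha^4+\alpha^2\beta^2),$$
$$\max\{c,1-\alpha^2\}\le\frac{\bar\beta}\beta\le1,\qquad \frac{\bar\beta}\beta=1-\alpha^2+O(\alpha^4+\alpha^2\beta^2).$$

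## 4 Population Level Analysis

> **Main Theorem 4.1 (Population Rates).**
>
> **(a) Free model.** For every $k\ge2$, every initialization and every $t\ge\Gamma_k$,
> $$F(G^t)\le Ct^{-2},\qquad W(G^t)\le Ct^{-1/2}.$$
> For every $k\ge2$, some initialization attains both orders.
>
> **(b) Symmetric model.** If $1/2\le\alpha_0\le2$ and $|\beta_0|\le1/2$, then $|\lim_t\beta_t|\asymp|\beta_0|^{3/2}$, and for all $t\ge1$,
> $$c\,t^{-1/2}e^{-C|\beta_0|^3t}\le\alpha_t\le C\,t^{-1/2}e^{-c|\beta_0|^3t}.$$

*Remark.* By (b), reaching a small accuracy $\rho$ takes $\Theta\big(|\beta_0|^{-3}\log(1+|\beta_0|^3/\rho^2)\big)$ steps. This interpolates between the two cases of LH's Theorem 5.1. Their lower bound on the limiting imbalance is $|\beta_0|\exp(-\alpha_0^2/(300\beta_0^{20}))$, stated for $\alpha_0<0.1$ and $|\beta_0|<\sqrt{2/5}$. Proposition 4.3 replaces it by the true order $\gamma$.

**Intuitive Explanation of Theorem 4.1.** At worst the loss is quartic near the truth, so $F\approx W^4$. The gradient then has size $W^3$, and one step gains $W^6\approx F^{3/2}$. This suggests (a).

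For (b), Fact 3.3 suggests the flow $\dot\alpha=-\alpha(\beta^2+3\alpha^2)$, $\dot\beta=-\alpha^2\beta$. This flow conserves $(2\alpha^2+\beta^2)/\beta^6$, so its limiting imbalance has order $\gamma$.

**Proof Sketch of Theorem 4.1.** After one step the loss is at most $\log k$, so few steps make large progress. At every other step, Proposition 4.2 gives $\Delta\gtrsim F^{3/2}$. We sum this inequality by the variable-separation method used in LH. Part (b) follows from Proposition 4.3. Both propositions are stated so that they also apply in Section 5.

**Proposition 4.2 (Small Progress Implies Small Loss).** For population EM, $\Delta^{1/3}\le\Gamma_k^{-1/4}$ implies $F(G)\le C\Delta^{2/3}$. For finite-sample EM, on the event of Proposition 5.2,
$$\Delta^{1/3}+\varepsilon_k\le\Gamma_k^{-1/4}\quad\Longrightarrow\quad F_n(G)\le C(\Delta^{2/3}+\varepsilon_k^2).$$

**Proposition 4.3 (Evolution of the Imbalance).** Consider symmetric EM with $\alpha_0\le2$, either on the event of Proposition 5.3 or at the population level with $\varepsilon=0$. Then $\alpha_t\le C((t+1)^{-1/2}+\sqrt\varepsilon)$ for all $t$.

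If also $\beta_0\ne0$ and $\gamma^2\ge C\varepsilon$, there is $\tau\le C\gamma^{-2}$ such that $\sum_{t<\tau}\beta_t^2\le C$ and
$$|\beta_t|\asymp\gamma,\qquad \alpha_t\le C\gamma e^{-c\gamma^2t}+C\varepsilon/\gamma\qquad\text{for }\tau\le t\le c\gamma^2/\varepsilon^2 .$$

## 5 Finite-Sample Level Analysis

> **Main Theorem 5.1 (Finite-Sample Rates with Learned Weights).** Each part holds with probability at least $1-\delta$, simultaneously for all initializations.
>
> **(a) Free model.** If $n\ge\Gamma_k\,kd\log^2(n/\delta)$, then for all $t\ge\Gamma_k$,
> $$W(G^t)\le C\left[t^{-1/2}+\Big(\frac{kd\log^2(n/\delta)}n\Big)^{1/4}\right].$$
>
> **(b) Symmetric model.** If $n\ge C(d+\log(1/\delta))$, then for all $t\ge1$,
> $$\alpha_t\le C\left[t^{-1/2}+\Big(\frac{d+\log(1/\delta)}n\Big)^{1/4}\right].$$
> If moreover $\alpha_0\le2$ and $\gamma^2\ge C\varepsilon$, then for $C\gamma^{-2}\log(\gamma^2/\varepsilon)\le t\le c\gamma^2/\varepsilon^2$,
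> $$|\beta_t|\asymp\gamma,\qquad \alpha_t\le C\varepsilon/\gamma,\qquad\|\beta_t\theta^t-\hat\theta\|\le C\varepsilon^2/\gamma^2 .$$

*Remark (Initialization and time).* The start may depend on the data. In (a), the statistical accuracy is reached after $\max\{\Gamma_k,\varepsilon_k^{-1}\}$ steps and is kept at all later steps. In (b), $\alpha_1\le2$ for every start, so any run can be analyzed from its first iterate.

*Remark (Tightness).* Fix a small $\delta$, and take $1/2\le\alpha_0\le2$ and $|\beta_0|\le1/2$. Given the covariates, $\hat\theta\sim\mathcal N(0,\hat\Sigma^{-1}/n)$, so $\|\hat\theta\|\asymp\sqrt{d/n}$ with probability at least $0.9$. When $|\beta_0|\ge C(d/n)^{1/6}$, the last display then gives
$$\alpha_t\asymp|\beta_0|^{-3/2}\sqrt{d/n}$$
throughout the stated range of $t$. The fixed-weight bound $|\beta_0|^{-1}\sqrt{d/n}$ of LH therefore does not carry over to learned weights.

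**Proof Sketch of Theorem 5.1.** For (a), we follow the empirical loss, which EM decreases exactly. Proposition 4.2 drives it down to $O(t^{-2}+\varepsilon_k^2)$, and (E3) below converts this into a bound on $W$. For (b), Proposition 5.3 shows that the sample iteration is a perturbation small enough for Proposition 4.3.

**Proposition 5.2 (Uniform Bounds for the Free Model).** Let $\varepsilon_k\le c$, $b^2=32\log(n/\delta)$ and $B=16b$. With probability at least $1-\delta$, all $|y_i|\le b$, and the following hold for every $G$ with at most $k$ components.

- **(E1)** $P_n[q-yg]\ge J/4-C\varepsilon_k^2$ and $P_nq\le2Pq+C\varepsilon_k^2$.
- **(E2)** $P_nw_A\le2Pw_A+C\varepsilon_k^2$ for every index set $A$.
- **(E3)** $F_n(G)\ge cW(G)^4-C\varepsilon_k^2$.
- **(E4)** If all $\|\theta_j\|\le1/10$, then $F_n(G)\le C\big(\|\sum_j\pi_j\theta_j\|^2+W(G)^4+\varepsilon_k^2\big)$.

At the population level, (E1)–(E4) hold with $P_n=P$, $B=\infty$ and $\varepsilon_k=0$.

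**Proposition 5.3 (Uniform Bounds for the Symmetric Model).** Let $\varepsilon\le c$. With probability at least $1-\delta$, we have $\|\hat\theta\|\le C\varepsilon$ and, for all $(\theta,\nu)$,
$$\|M_n\|\le2,\qquad\|M_n-M-\beta\hat\theta\|\le C\varepsilon(\alpha+\varepsilon),\qquad|N_n-N|\le C\varepsilon\alpha .$$

*Remark.* Error bounds that shrink with $\alpha$ go back to Dwivedi et al. (2020) and Wu and Zhou (2021). Those of LH are stated for a fixed iterate, whereas these are uniform. If the weights are frozen, Fact 3.3 and Proposition 5.3 give
$$\alpha^+\le\alpha(1-c\alpha^2-c\beta^2)+C\varepsilon(\alpha+|\beta|+\varepsilon).$$
This recovers both rates of LH's Theorem 6.1 on one reused sample, without their $\log^3(1/\delta')$ sample requirement or their union bound over steps.

## 6 Discussions on Extensions

### 6.1 Low Signal-to-Noise Ratio

**Corollary 6.1.** Suppose $y\mid x\sim\sum_l\pi_l^*\mathcal N(x^\top\theta_l^*,\sigma^2)$ for an arbitrary finite mixture. Put $\theta^*=\sum_l\pi_l^*\theta_l^*$ and $\eta=\max_l\|\theta_l^*-\theta^*\|/\sigma$, and measure $W$ from $\theta^*$. If $\varepsilon_k^2+\eta^4\log(n/\delta)\le1/\Gamma_k$, then with probability at least $1-\delta$, for all starts and all $t\ge\Gamma_k$,
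$$W(G^t)\le C\big(t^{-1/2}+\sqrt{\varepsilon_k}+\eta\log^{1/4}(n/\delta)\big).$$

### 6.2 Remaining Questions

We do not treat several well-separated true components or unknown $\sigma$. We do not claim that the factor $(k\log^2 n)^{1/4}$ or the burn-in $\Gamma_k$ is necessary. The distance $W$ does not locate components of vanishing weight. In the symmetric model, only the $(d/n)^{1/4}$ bound is proved beyond step $c\gamma^2/\varepsilon^2$.

## 7 Conclusions

When a mixture of regressions is fitted to a single regression, ordinary EM converges from every start with any number of components. Its worst-case rate $t^{-1/2}$ and its fourth-root statistical bound require neither symmetry, fixed weights nor fresh samples. In the symmetric model, learning the weights reduces a small imbalance to its $3/2$ power, which weakens the advantage of an unbalanced start.

# Appendices

Appendix A proves the results of Section 3 and two lemmas. Appendix B bounds the statistical errors. Appendices C and D treat the free and symmetric models, each at both levels. Appendix E proves Corollary 6.1.

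## A Lemmas and Proofs for Population EM Updates

### A.1 Proof of Fact 3.1

Following Neal and Hinton (1998), let $Q(G')=P\sum_jw_j\log(\pi_j'\ell_j'/w_j)$, with $w_j$ computed from $G$. Jensen's inequality gives $Q(G')\le-F(G')$, with equality at $G'=G$. The update $G^+$ maximizes $Q$.

Taking $\pi_j'=1/k$ and $\theta_j'=0$ gives $Q(G^+)\ge-\log k$. Taking $\pi'=\pi^+$ and $\theta_j'=(1-s)\theta_j$ gives
$$Q(G')-Q(G)=\mathrm{KL}(\pi^+\|\pi)+sP\,\mathbb E_w[(1-s/2)m^2-ym].$$
The argument for $P_n$ is identical. ∎

Since KL divergence dominates squared Hellinger distance, $(\sqrt{\pi(A)}-\sqrt{\pi^+(A)})^2\le\Delta$. Hence, for every $A$,
$$\pi(A)-\pi^+(A)\le2\sqrt{\pi(A)\Delta}.\tag{1}$$

### A.2 Proof of Proposition 3.2

A prime denotes $\partial_y$. We use three facts:

- $(\mathbb E_wh(m))'=\mathrm{Cov}_w(h(m),m)$ for any function $h$.
- Stein's identity: $P[yf]=Pf'$.
- Two nondecreasing functions of $m$ have nonnegative covariance.

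They give
$$g'=q-g^2+\mathrm{Cov}_w(\tilde m,m-\tilde m)\ge q-g^2\ge0 .$$
Therefore $Pq\le J+P[yg]\le J+\sqrt J$, and
$$P[q-yg]=J-P\,\mathrm{Cov}_w(\tilde m,m-\tilde m).\tag{2}$$
This settles $B=\infty$. Now let $B=16b$.

**The mean.** Write $m-\tilde m=(m-B)_+-(-m-B)_+$ and $p=\mathbb E_w\mathbf 1\{m>B\}$. Since $B-g\le2B(1-p)$,
$$\mathrm{Cov}_w(\tilde m,(m-B)_+)=(B-g)\,\mathbb E_w(m-B)_+\le2B\,\mathrm{Cov}_w(\mathbf 1\{m>B\},(m-B)_+)\le2Bp'.$$
Also
$$p'\ge\mathrm{Cov}_w(\mathbf 1\{m>B\},\tilde m)=p(B-g)\ge \frac{Bp}2-\frac{g^2}{2B}.$$
It follows that
$$Pp'=P[yp]\le bPp+\kappa\le\frac{Pp'}8+\frac J{16B}+\kappa,$$
so $2BPp'\le J/7+16B\kappa/7$. The substitution $(m,y)\mapsto(-m,-y)$ gives the same bound for the negative part. Now (2) yields $P[q-yg]\ge J/2-5B\kappa$.

**The second moment.** From $q\le g^2+g'$ and Stein's identity,
$$Pq^2\le P[qg^2]+P[ygq]-P[gq'].$$
The first term is at most $B^2J$. The second is at most $\frac12Pq^2+\frac12P[y^2g^2]$, and $P[y^2g^2]\le b^2J+B^2\kappa$.

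For the third, both $2B\tilde m\pm\tilde m^2$ are nondecreasing in $m$, so $|q'|\le2Bg'$. Thus
$$|P[gq']|\le2BP[|g|g']=BP[yg|g|]\le B(bJ+B^2\kappa).$$
Hence $Pq^2$ and $P[y^2g^2]$ are both at most $CB^2(J+B\kappa)$. ∎

### A.3 Proof of Fact 3.3

Let $T=\tanh(\alpha X)$. Symmetrizing in $X$ gives
$$\bar\alpha=\mathbb E\frac{(1-\beta^2)XT}{1-\beta^2T^2},\qquad \frac{\bar\beta}\beta=1-\mathbb E\frac{(1-\beta^2)T^2}{1-\beta^2T^2}.$$
The common factor satisfies
$$1-\beta^2\le\frac{1-\beta^2}{1-\beta^2T^2}\le1-\beta^2(1-T^2).$$
We have $\mathbb EX^2=1$ and $\mathbb EX^4=9$. Taylor expansion near $0$ and continuity on the rest of $(0,2]$ give
$$\frac{\alpha}{\sqrt{1+C\alpha^2}}\le\mathbb E[XT]\le\alpha-c\alpha^3,\qquad\mathbb E[XT(1-T^2)]\ge c\alpha,$$
$$\alpha^2-C\alpha^4\le\mathbb ET^2\le\min\{\alpha^2,1-c\}.$$
These prove every claim except the expansion of $\bar\alpha$. The derivatives of $\tanh$ are bounded, so Taylor's theorem gives, uniformly in $\nu$,
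$$\bar\alpha=\alpha(1-\beta^2)\big(1-3\alpha^2(1-3\beta^2)\big)+O(\alpha^5).\qquad∎$$

### A.4 Two Bounds on the Likelihood Ratio

From now on, $r=1/10$.

**Lemma A.1.** Suppose all $\|\theta_j\|\le r$, and put $v=\|\sum_j\pi_j\theta_j\|+W(G)^2$. Then $\|1/L\|_4\le C$ and $\|L-1\|_4\le Cv$. Both $F(G)$ and $P\log^2L$ are at most $Cv^2$.

*Proof.* Let $\ell_\theta=e^{ym-m^2/2}$ with $m=x^\top\theta$ and $\|\theta\|\le r$. Gaussian integration gives $P\ell_\theta^p=(1-p(p-1)\|\theta\|^2)^{-1/2}$, which is bounded for $p=-4$ and $p=8$. Convexity gives $1/L\le\sum_j\pi_j/\ell_j$, proving the first claim.

Taylor's formula reads
$$\ell_\theta-1-ym=\int_0^1(1-s)\,m^2\big((y-sm)^2-1\big)\ell_{s\theta}\,ds .$$
By Hölder's inequality, its $L^4$ norm is at most $C\|\theta\|^2$. Averaging over components proves the second claim.

Finally, $-\log L\le1/L-1$, $\log^2L\le(L-1)^2/L$ and $PL=1$. Both remaining quantities are therefore at most $P[(L-1)^2/L]\le\|L-1\|_4^2\|1/L\|_2$. ∎

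The next lemma uses the standard device of averaging the fitted and true densities (van de Geer, 2000).

**Lemma A.2.** For every $G$, the function $\phi=\log\frac2{1+L}$ satisfies $-\log L\ge2\phi$, $P\phi^2\le4P\phi$ and $P\phi\ge cW(G)^4$.

*Proof.* The first claim is $(1+L)^2\ge4L$. Since $Pe^{-\phi}=1$ and $\phi\le\log2$, we have $P\phi=P[e^{-\phi}-1+\phi]\ge P\phi^2/4$.

By Pinsker's inequality, $P\phi\ge c(P|L-1|)^2$. Under component $j$, the response has law $\mathcal N(0,1+\|\theta_j\|^2)$. Hence
$$P|L-1|\ge P[(1-L)\cos y]=e^{-1/2}\sum_j\pi_j\big(1-e^{-\|\theta_j\|^2/2}\big)\ge cW(G)^2.\qquad∎$$

## B Bounds for Statistical Errors

### B.1 Tools

We use three published results.

**(T1)** (Warren's bound; Goldberg and Jerrum, 1995.) If $s\ge p$, then $s$ polynomials of degree at most $2$ in $p$ real variables realize at most $(Cs/p)^p$ sign vectors in $\{-1,0,1\}^s$.

**(T2)** (Maurer and Pontil, 2009, Theorem 6.) Let $n\ge16$. Suppose a class of $[0,1]$-valued functions has, on every set of $2n$ points, a sup-norm $1/n$-cover of size at most $\mathcal M$. Put $\Lambda=\log(10\mathcal M/\delta)$. With probability at least $1-\delta$, every $f$ in the class satisfies
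$$Pf-P_nf\le\sqrt{18V_n(f)\Lambda/n}+15\Lambda/(n-1),$$
where $V_n$ is the sample variance.

**(T3)** (Li, Long and Srinivasan, 2001; see also Har-Peled and Sharir, 2011.) Consider a class of sets of VC dimension $v$, and let $p\in(0,1/2]$ and $\xi\in(0,1)$. If $n\ge C\xi^{-2}p^{-1}(v\log\frac1p+\log\frac1\delta)$, then with probability at least $1-\delta$, every set $A$ in the class satisfies $|P_nA-PA|\le\xi\max\{p,PA\}$.

**Lemma B.1.** For any $b>0$, with probability at least $1-\delta$,
$$\sup_{\|u\|\le1}P_n\big[(u^\top x)^2\mathbf 1\{|u^\top x|>b\}\big]\le C(\varepsilon^2+e^{-b^2/32}).$$

*Proof.* Let $\mathcal V$ be a $1/2$-net of the unit sphere with $|\mathcal V|\le5^d$. For every index set $I$ and every $\|u\|\le1$,
$$\sum_{i\in I}(u^\top x_i)^2\le4\max_{v\in\mathcal V}\sum_{i\in I}(v^\top x_i)^2 .$$
Subtracting $b^2|I|/2$ and maximizing over $I$ gives
$$\sum_i\big((u^\top x_i)^2-b^2/2\big)_+\le\max_{v\in\mathcal V}\sum_i\big(4(v^\top x_i)^2-b^2/2\big)_+ .$$
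Each summand $Y$ on the right has $\mathbb Ee^{Y/16}\le1+\sqrt2e^{-b^2/32}$. Apply Chernoff's bound, a union bound over $\mathcal V$, and $s^2\mathbf 1\{|s|>b\}\le2(s^2-b^2/2)_+$. ∎

### B.2 Proof of Proposition 5.2

The population statements follow from Proposition 3.2 and Lemmas A.1 and A.2.

For the sample statements, our choice of $b$ gives $B^2\kappa\le C/n$. It also gives $\max_i|y_i|\le b$ with probability at least $1-\delta/3$. A mixture with fewer than $k$ components can be written with exactly $k$ by splitting one component.

Let $\psi=\min\{-\log L,B^2\}$. Let $\mathcal F$ consist of the functions
$$q-yg,\qquad q,\qquad w_A,\qquad \phi,\qquad \psi$$
for all $G$ and $A$. Since $L\le e^{y^2/2}$, they are bounded in absolute value by $2B^2$ on $\{|y|\le b\}$ and by $CB^2y^2$ elsewhere.

**Step 1: covering.** Fix $2n$ points with $|y|\le b$. Put $a_j=\log\pi_j+ym_j-m_j^2/2$ and $H=\lceil(n/\delta)^C\rceil$. At each point consider
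$$m_j-v,\qquad a_j-v,\qquad a_j-a_l-v,\qquad v\in H^{-1}\mathbb Z\cap[-H,H].$$
These are polynomials of degree at most $2$ in the $k(d+1)$ variables $(\theta_j,\log\pi_j)$. By (T1) they realize at most $\exp(Ckd\log(n/\delta))$ sign vectors. A sign vector determines $m_j$, $a_j$ and $a_j-a_l$, clipped to $[-H,H]$, to within $1/H$.

This clipping leaves $\tilde m_j$ unchanged. It changes $w_j=1/\sum_le^{a_l-a_j}$ by at most $ke^{-H}$. Since $a_j\le b^2/2$, it also changes $L=\sum_je^{a_j}$ by at most $ke^{-H}$, and hence changes $\phi$ and $\psi$ by at most $ke^{B^2-H}$.

Moreover, $w_j$ is $1$-Lipschitz in the differences $a_l-a_j$, and $\phi,\psi$ are $1$-Lipschitz in the $a_j$, all in the sup norm. For a large enough exponent in $H$, parameters with the same sign vector therefore give function values within $1/n$. The $2^k$ choices of $A$ do not change the order of the logarithm of the count.

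**Step 2: concentration.** Put $\lambda=kd\log(n/\delta)/n$, so that $B^2\lambda\asymp\varepsilon_k^2$. For $f\in\mathcal F$ let $f_0=f\mathbf 1\{|y|\le b\}/(2B^2)$. Applying (T2) to $(1\pm f_0)/2$ gives
$$|P_nf_0-Pf_0|\le C\sqrt{\lambda P_nf_0^2}+C\lambda .$$
Applying it to $1-f_0^2$ gives $P_nf_0^2\le2Pf_0^2+C\lambda$. Removing the indicator changes $Pf$ by at most $CB^2\kappa$. So, with probability at least $1-2\delta/3$,
$$|P_nf-Pf|\le C\sqrt{\lambda Pf^2}+CB^2\lambda\qquad\text{for all }f\in\mathcal F.\tag{3}$$

**Step 3: the four bounds.** Combine (3) with the AM–GM inequality. Proposition 3.2 and $q^2\le B^2q$ give (E1). The bound $w_A^2\le w_A$ gives (E2). Lemma A.2 gives (E3).

For (E4), Jensen's inequality gives $-\log L\le y^2/2+\sum_j\pi_jm_j^2$. On $\{|y|\le b\}$ this implies
$$-\log L\le\psi+\sum_j\pi_jm_j^2\mathbf 1\{|m_j|>b\}.$$
By Lemma B.1, used with $\delta/3$, the sample mean of the last sum is at most $C\varepsilon_k^2$. Since $P\psi\le F(G)$ and $P\psi^2\le P\log^2L$, Lemma A.1 and (3) bound $P_n\psi$ as required. ∎

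### B.3 Proof of Proposition 5.3

Standard Gaussian bounds (Wainwright, 2019, Chapters 2 and 6) give, with probability at least $1-\delta/3$,
$$\|\hat\Sigma^{-1}-I\|\le C\varepsilon,\qquad P_ny^2\le2,\qquad\|\hat\theta\|\le C\varepsilon .$$
Since $M_n$ is a least-squares fit to responses of size at most $|y_i|$, we get $\|M_n\|\le\|\hat\Sigma^{-1/2}\|\sqrt{P_ny^2}\le2$.

Write $\theta=\alpha u$ with $\|u\|=1$, and let $v$ be any unit vector. Put
$$s_1=yu^\top x,\qquad s_2=yv^\top x,\qquad h(s)=\tanh(\alpha s+\nu)-\beta .$$
The function $h$ is $\alpha$-Lipschitz, with $h(0)=0$ and $|h|\le2$. Let $[s]$ be $s$ clipped to $[-T,T]$, where $T=\varepsilon^{-1/8}$.

**The clipped part.** Intersections of two halfspaces in the variable $yx$ have VC dimension $O(d)$. For each $i\ge1$ with $p=2^{-i}\ge\varepsilon$, apply (T3) with failure probability $2^{-i}\delta/3$ and $\xi=C\varepsilon\sqrt{i/p}<1$. Choosing $p\asymp PA+\varepsilon$ gives, for all such sets $A$,
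$$|P_nA-PA|\le C\varepsilon(PA+\varepsilon)^{1/4}.$$
We have the representation
$$h([s])=\int_0^T\big(h'(a)\mathbf 1\{s>a\}-h'(-a)\mathbf 1\{-s>a\}\big)\,da,$$
and likewise for $[s]$. Also $P\{|s_1|>a_1,|s_2|>a_2\}\le Ce^{-(a_1+a_2)/4}$. Integrating the bound for sets gives
$$|(P_n-P)h([s_1])|+\big|(P_n-P)\big(h([s_1])[s_2]\big)\big|\le C\alpha\varepsilon(1+T^2\varepsilon^{1/4})\le C\alpha\varepsilon .$$

**The remainder.** Let $R$ be the sum of $z^2\mathbf 1\{|z|>\sqrt T\}$ over the three variables $z=y,\ u^\top x,\ v^\top x$. Lemma B.1, applied to $x$ and to $y$, gives $P_nR+PR\le C\varepsilon^2$ for all $u,v$, with probability at least $1-\delta/3$. We claim that
$$|h(s_1)-h([s_1])|\le\alpha R,\qquad|h(s_1)s_2-h([s_1])[s_2]|\le(4+2\alpha T)R .$$
The first difference vanishes unless $|s_1|>T$, and then $|s_1|\le R$. If $|y|>\sqrt T$, the second is at most $4|s_2|\le4R$. If $|y|\le\sqrt T$, it vanishes unless $\max\{|u^\top x|,|v^\top x|\}>\sqrt T$, and then it is at most $2\alpha|s_1s_2|\le2\alpha TR$.

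Adding the two parts gives $|N_n-N|\le C\varepsilon\alpha$ and $\|P_n[h(s_1)yx]-M\|\le C\varepsilon(\alpha+\varepsilon)$. To finish, use $M_n=\beta\hat\theta+\hat\Sigma^{-1}P_n[h(s_1)yx]$ and $\|M\|\le\alpha$. ∎

## C Proofs for the Free Model

We write the proofs for $P_n$. For the population statements, take $P_n=P$, $B=\infty$ and $\varepsilon_k=0$.

### C.1 Proof of Proposition 4.2

Let $u=\Delta^{1/3}+\varepsilon_k\le\Gamma_k^{-1/4}$. By the choice of $C_0$, we may assume $u$ is smaller than any given absolute constant. Define
$$S=\{j:\|\theta_j\|\le r\},\qquad Z=e^{-y^2/2}L=\sum_j\pi_je^{-(y-m_j)^2/2}\le1,\qquad q_1=\mathbb E_w\min\{m^2,1\}\le q .$$
If $S\neq\emptyset$, let $G_S$ be $G$ restricted to $S$ and renormalized, with likelihood ratio $L_S$. Then $L\ge\pi(S)L_S$, and $\|1/L_S\|_4\le C$ by Lemma A.1.

**Step 1: $J\le Cu^2$ and $Pq\le Cu$.** For $|y|\le b$ and $s\in[0,1]$, clipping $m$ does not increase $(1-s/2)m^2-ym$. Suppose $J>C\varepsilon_k^2$. Fact 3.1, (E1) and $Pq\le J+\sqrt J$ then give
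$$\Delta\ge sP_n[q-yg]-\frac{s^2}2P_nq\ge\frac{sJ}8-2s^2(J+\sqrt J).$$
Choosing $s=J/(32(J+\sqrt J))$ gives $\Delta\ge c\min\{J,1\}^{3/2}$. So $J\le Cu^2$ in all cases, and $Pq\le J+\sqrt J\le Cu$.

**Step 2: $\pi(S)\ge1/2$.** Suppose not. We show that $Pq_1$ is then too large for Step 1. The difficulty is that the posterior may select distant components that are nearly orthogonal to $x$. Their total weight is
$$U(x)=\sum_{j\notin S}\pi_j\mathbf 1\{|m_j|\le1\}.$$
Fix $a\in(0,1]$, to be chosen below.

*A lower bound on $PU^a$.* The set $A=\{j\notin S:\pi_j\ge1/(4k)\}$ has $\pi(A)\ge1/4$. By (1) and (E2), $Pw_A\ge1/10$. Let
$$\omega=\sum_{j\in A}w_j\mathbf 1\{|m_j|\le1\}\ge w_A-q_1 .$$
Step 1 gives $P\omega\ge1/12$, so $\omega\ge1/24$ with probability at least $1/24$. On that event, $U\ge1/(4k)$ and $U\ge\omega Z\ge Z/24$. Also $Z\ge\pi(S)e^{-y^2/2}L_S\ge c\pi(S)$ outside an event of probability $1/48$. Therefore
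$$PU^a\ge c_1\big(\pi(S)+1/k\big)^a\tag{4}$$
for an absolute constant $c_1$ that does not depend on $a$.

*An upper bound on $PU^a$.* Let $D=\lceil C\log k\rceil\ge\max\{3,\log k\}$. For $0\le i<D$, let $U_i$ be the part of $U$ with $2^ir<\|\theta_j\|\le2^{i+1}r$. The rest of $U$ is at most $1$, and is nonzero with probability at most $k/(2^Dr)\le c_1/(2k)$. By (4) and the subadditivity of $z\mapsto z^a$,
$$PU^a\le2\sum_{i<D}PU_i^a .$$

Put $V(x)=\sum_j\pi_j\mathbf 1\{1\le m_j\le2\}$. For a fixed $i$, let $x'=\sqrt{1-4^{-i}}\,x+2^{-i}x''$, where $x''$ is an independent standard Gaussian vector. Then $x'$ is also standard Gaussian.

Condition on $x$, and take any $j$ counted in $U_i(x)$. The variable $\theta_j^\top x'$ is Gaussian with mean in $[-1,1]$ and standard deviation in $(r,2r]$. It therefore lies in $[1,2]$ with probability at least $c$.

Let $\zeta\in[0,1]$ be the fraction of the weight $U_i(x)$ for which this happens. Then $V(x')\ge\zeta U_i(x)$ and $\mathbb E[\zeta^a\mid x]\ge\mathbb E[\zeta\mid x]\ge c$. Hence $PV^a\ge cPU_i^a$.

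On $\{|y|\le1\}$ we have $q_1Z\ge e^{-9/2}V$, and $y$ is independent of $x$. With $Y=P(q_1Z)^a$, we conclude that
$$PU^a\le CDY.\tag{5}$$

*The contradiction.* Since $Z\le\pi(S)+U+q_1Z$, inequalities (4) and (5) give $PZ^a\le C_1DY$ and $Y\ge ck^{-a}/D$. For $\xi=(2C_1D)^{-1/a}$,
$$Y\le\xi^aPZ^a+P\{q_1>\xi\}\le Y/2+Pq_1/\xi .$$
Thus $Pq_1\ge c(2C_1D)^{-1/a}D^{-1}k^{-a}$. Taking $a=\sqrt{(\log D)/D}$ yields $Pq_1\ge e^{-C\sqrt{D\log D}}$. For large $C_0$, this contradicts $Pq\le C\Gamma_k^{-1/4}$.

**Step 3: $W(G)^2\le Cu$.** By Step 2, $\|1/L\|_4\le C$. Now let $A=\{j:\|\theta_j\|>R\}$. On $\{|m_j|\le1\}$ we have $\ell_j\le e^{|y|}$, and for $j\in A$ this event has probability at most $1/R$. Hölder's inequality gives
$$Pw_A\le Pq+\sum_{j\in A}\pi_jP\big[e^{|y|}L^{-1}\mathbf 1\{|m_j|\le1\}\big]\le Cu+CR^{-1/2}\pi(A).$$
Fix the absolute constant $R$ so that the last coefficient is at most $1/4$. Then (E2) gives $\pi^+(A)\le\pi(A)/2+Cu$, and (1) gives $\pi(A)\le Cu$.

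For the other components, $Z\le1$ implies $w_j\ge\pi_je^{-(y-m_j)^2/2}$. Since $R$ is fixed,
$$Cu\ge Pq_1\ge c\sum_{j\notin A}\pi_j\min\{\|\theta_j\|^2,1\}.$$
Hence $W(G)^2\le Cu$. In particular, $\pi(S^c)\le W(G)^2/r^2\le Cu$.

**Step 4: $\|\sum_{j\in S}\pi_j\theta_j\|\le Cu$.** For any function $f$, we have $\|P[fx]\|\le\|f\|_2$. Integrating over $y$ gives
$$\Big\|\sum_j\pi_jP\big[\tilde m_je^{-m_j^2/4}x\big]\Big\|=\sqrt2\,\|P[Zgx]\|\le\sqrt{2J}.$$
For $j\in S$, use $|\tilde m_je^{-m_j^2/4}-m_j|\le|m_j|^3$ and $P[m_jx]=\theta_j$. For $j\notin S$, use $|\tilde m_je^{-m_j^2/4}|\le1$. We obtain
$$\Big\|\sum_{j\in S}\pi_j\theta_j\Big\|\le\sqrt{2J}+CW(G)^2+\pi(S^c)\le Cu .$$

**Step 5: the loss.** Steps 2–4 and (E4) give $F_n(G_S)\le Cu^2$. Since $P_n[L_S/L]=\pi^+(S)/\pi(S)$, inequality (1) gives
$$F_n(G)-F_n(G_S)=P_n\log\frac{L_S}L\le\frac{\pi(S^c)-\pi^+(S^c)}{\pi(S)}\le4\sqrt{\pi(S^c)\Delta}\le Cu^2.\qquad∎$$

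### C.2 Proof of Theorems 4.1(a) and 5.1(a)

The sample-size condition gives $\varepsilon_k\le\Gamma_k^{-1/2}\le\Gamma_k^{-1/4}/2$. By Fact 3.1 and (E3), the sequence $F_n(G^s)$, $s\ge1$, is nonincreasing and lies in $[-1,\log k]$. So at most $8\Gamma_k^{3/4}(1+\log k)\le\Gamma_k/4$ of these steps have $\Delta>\Gamma_k^{-3/4}/8$. If $t\ge\Gamma_k$, Proposition 4.2 therefore applies to at least $t/2$ of the steps $1,\dots,t-1$.

Let $f_s=F_n(G^s)-C\varepsilon_k^2$, with $C$ from that proposition, and suppose $f_t>0$. Then $f_s^{-1/2}$ is nondecreasing up to time $t$. At each of the steps just counted, $f_s-f_{s+1}\ge cf_s^{3/2}$, so
$$f_{s+1}^{-1/2}-f_s^{-1/2}\ge\frac{f_s-f_{s+1}}{2f_s^{3/2}}\ge c .$$
Summing gives $f_t\le Ct^{-2}$, which also holds if $f_t\le0$. By (E3), $W(G^t)^4\le C(t^{-2}+\varepsilon_k^2)$. This proves both upper bounds.

For sharpness at the population level, take a unit vector $\theta$. Start with weight $1/2$ on $\theta_1=\theta$, and place all other components at $-\theta$. Then $w_1=(1+\tanh(yx^\top\theta))/2$, and symmetry in $y$ gives $Pw_1=1/2$ and $P[w_1xx^\top]=I/2$. Free EM thus coincides with symmetric EM at $\beta=0$. Theorem 4.1(b) gives $W(G^t)\ge ct^{-1/2}$, and Lemma A.2 gives $F(G^t)\ge ct^{-2}$. ∎

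## D Proofs for the Symmetric Model

### D.1 Proof of Proposition 4.3

By Proposition 5.3, or by Fact 3.3 if $\varepsilon=0$, all iterates have $\alpha\le2$ and
$$|\alpha^+-\bar\alpha|\le C\varepsilon(\alpha+|\beta|+\varepsilon),\qquad|\beta^+-\bar\beta|\le C\varepsilon\alpha.\tag{6}$$

**Step 1: the general bound.** Fact 3.3 and (6) always give $\alpha^+\le\alpha+C\varepsilon$. Using $C\varepsilon|\beta|\le c\alpha\beta^2+C'\varepsilon^2/\alpha$, they also give
$$\alpha^+\le\alpha-c\alpha^3\qquad\text{whenever }\alpha\ge C_1\sqrt\varepsilon .$$
So $\alpha_t^{-2}$ grows by a constant at each step until $\alpha_t<C_1\sqrt\varepsilon$. From then on, $\alpha_t\le C_1\sqrt\varepsilon+C\varepsilon$. This proves the first claim.

For the rest, assume by symmetry that $\beta_0>0$. Let $\gamma^2\ge C_*\varepsilon$, where the absolute constant $C_*$ is chosen after all the others.

**Step 2: $\beta^3/\alpha$ is nearly conserved until $\alpha\lesssim\gamma$.** Let $K\ge1$ be a constant fixed below, and let $\tau$ be the first time that $\alpha_t\le K\gamma$. We show that $\beta_\tau\asymp\gamma$.

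If $\tau=0$, this follows from the definition of $\gamma$. Otherwise $\alpha_0>\beta_0$, so $H_t=\beta_t^3/\alpha_t$ starts at $H_0=\gamma^2$. By Step 1, $\alpha_t\le C(t+1)^{-1/2}$ for $t<\tau$. Hence, with constants independent of $K$,
$$\tau\le C(K\gamma)^{-2},\qquad\sum_{t<\tau}\alpha_t^4\le C,\qquad\sum_{t<\tau}\alpha_t^{2/3}\le C(K\gamma)^{-4/3}.\tag{7}$$

We prove by induction that $e^{-A}\le H_t/\gamma^2\le e^A$ for $t\le\tau$, with $A$ a constant. At a time $t<\tau$ where this holds, and for $K$ large in terms of $A$,
$$\frac{\beta_t}{\alpha_t}\le e^{A/3}K^{-2/3}\le\frac14,\qquad \beta_t^2\le e^A\gamma^{4/3}\alpha_t^{2/3},\qquad \frac{\varepsilon\alpha_t}{\beta_t}\le \frac{e^A}{C_*}\gamma^{4/3}\alpha_t^{2/3}.$$
In particular $\beta_t\le1/2$, so both ratios in Fact 3.3 lie in $[c,1]$. The relative errors in (6) are $O(\varepsilon)$ and $O(\varepsilon\alpha_t/\beta_t)$, and both are small. Taking logarithms,
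$$\log\frac{\alpha_{t+1}}{\alpha_t}=-3\alpha_t^2+O(\alpha_t^4+\beta_t^2+\varepsilon),\qquad \log\frac{\beta_{t+1}}{\beta_t}=-\alpha_t^2+O\Big(\alpha_t^4+\beta_t^2+\frac{\varepsilon\alpha_t}{\beta_t}\Big).$$
The leading terms cancel in $\log(H_{t+1}/H_t)$. Summing with (7) gives
$$|\log(H_{t+1}/\gamma^2)|\le C_2+Ce^AK^{-4/3},$$
where $C_2$ does not depend on $A$ or $K$. Take $A=C_2+1$ and then $K$ large. This closes the induction.

Since $\alpha_\tau\ge c\alpha_{\tau-1}>cK\gamma$, we get $\beta_\tau=(H_\tau\alpha_\tau)^{1/3}\asymp\gamma$. The same bounds give $\sum_{t<\tau}\beta_t^2\le C$.

By Step 1, we can increase $\tau$ by a constant so that $\alpha_t$ stays below any prescribed small constant for $t\ge\tau$. Each extra step multiplies $\beta$ by a factor in $[c,2]$ and adds at most $C\varepsilon$ to $\alpha$. We therefore still have
$$\tau\le C\gamma^{-2},\qquad\beta_\tau\asymp\gamma,\qquad\alpha_\tau\le C\gamma,\qquad\sum_{t<\tau}\beta_t^2\le C .$$

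**Step 3: the imbalance then stays of order $\gamma$.** Consider a step after $\tau$ with $\beta\ge\sqrt{C_3\varepsilon}$, for a large constant $C_3$. Fact 3.3 and (6) give
$$\alpha^+\le\alpha(1-\beta^2/2-2\alpha^2+C\varepsilon)+C\varepsilon\beta,\qquad \Big|\frac{\beta^+}\beta-1\Big|\le2\alpha^2+\frac{C\varepsilon^2}{\beta^2}\le\frac12 .$$
Dividing, we find that $z=\alpha/\beta$ satisfies
$$z^+\le(1-\beta^2/4)z+C\varepsilon.\tag{8}$$
By convexity of the square, $(z^+)^2\le z^2-\alpha^2/4+C\varepsilon^2/\beta^2$. Summing this inequality bounds $\sum\alpha_s^2$. As long as $\beta_s\ge\sqrt{C_3\varepsilon}$ for $\tau\le s<t$, we thus have
$$|\log(\beta_t/\beta_\tau)|\le Cz_\tau^2+C\sum_{s=\tau}^{t-1}\frac{\varepsilon^2}{\beta_s^2}.$$

The first term is at most a constant $A'$. Suppose $|\log(\beta_s/\beta_\tau)|\le A'+1$ for $\tau\le s<t$. Then $\beta_s\asymp\gamma$, so the required lower bound on $\beta_s$ holds for large $C_*$. The second term is at most $1$ when $t\le c\gamma^2/\varepsilon^2$. By induction, $\beta_t\asymp\gamma$ throughout this range.

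Iterating (8) now gives $z_t\le Ce^{-c\gamma^2(t-\tau)}+C\varepsilon/\gamma^2$. Since $\gamma^2\tau\le C$, the bound on $\alpha_t$ follows. ∎

### D.2 Proof of Theorem 4.1(b)

Here $\gamma\asymp|\beta_0|^{3/2}$. By Fact 3.3, $\beta_t$ keeps its sign and $|\beta_t|$ is nonincreasing. Its limit has order $\gamma$ by Proposition 4.3.

For $t\le\tau$, the upper bound follows from $\alpha_t\le Ct^{-1/2}$ and $\gamma^2\tau\le C$. For $t\ge\tau$, it follows from $\gamma e^{-c\gamma^2t}\le Ct^{-1/2}e^{-c\gamma^2t/2}$.

For the lower bound, Fact 3.3 gives $\alpha_{t+1}^{-2}\le(1-\beta_t^2)^{-2}(\alpha_t^{-2}+C)$. Also $|\beta_t|\le1/2$ and $\sum_{s<t}\beta_s^2\le C+C\gamma^2t$. Hence $\alpha_t^{-2}\le Cte^{C\gamma^2t}$.

If $\beta_0=0$, then $\beta_t=0$ for all $t$, and the same recursions give $\alpha_t\asymp t^{-1/2}$. ∎

### D.3 Proof of Theorem 5.1(b)

Work on the event of Proposition 5.3. Since $\alpha_1\le2$, the first claim is Proposition 4.3 applied from time $1$.

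For the second claim, let $t_1=\lceil C\gamma^{-2}\log(\gamma^2/\varepsilon)\rceil$. Proposition 4.3 gives $|\beta_t|\asymp\gamma$ and $\alpha_t\le C\varepsilon/\gamma$ for $t_1\le t\le c\gamma^2/\varepsilon^2$. In this range, Fact 3.3, Proposition 5.3 and $\varepsilon\le\gamma^2$ give
$$\theta^{t+1}=(1-\beta_t^2)\theta^t+\beta_t\hat\theta+O(\varepsilon^2/\gamma),\qquad\beta_{t+1}=\beta_t+O(\varepsilon^2/\gamma).$$
So $e_t=\beta_t\theta^t-\hat\theta$ satisfies
$$\|e_{t+1}\|\le(1-c\gamma^2)\|e_t\|+C\varepsilon^2,\qquad\|e_{t_1}\|\le C\varepsilon .$$
For $t\ge2t_1$ in this range, we conclude that $\|e_t\|\le C\varepsilon^2/\gamma^2$. ∎

## E Proof of Corollary 6.1

Normalize as in Section 2. Keep $P$ for the law of independent standard Gaussian $(x,y)$, and let $P^*$ be the law of the data. The hypothesis implies $\eta\le r$. Since the true mixture is centered, Lemma A.1 gives $\|dP^*/dP-1\|_2\le C\eta^2$. Hence, for $|f|\le2B^2$,
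$$|P^*f-Pf|\le C\eta^2\sqrt{Pf^2},\qquad P^*f^2\le2Pf^2+CB^4\eta^4 .$$

Under $P^*$, the covariates are still standard Gaussian, so Lemma B.1 applies. The response is a mixture of centered Gaussians of variance at most $1+r^2$, so $\max_i|y_i|\le b$ still holds with probability at least $1-\delta/3$.

Apply (T2) under $P^*$ to the truncated functions of Appendix B.2, and then use the two inequalities above. This gives (3) with $\lambda+\eta^4$ in place of $\lambda$. Thus (E1)–(E4) hold with $\varepsilon_k^2+\eta^4\log(n/\delta)$ in place of $\varepsilon_k^2$. Appendix C uses the distribution of the sample only through these bounds and $\max_i|y_i|\le b$, so its conclusion holds with the same replacement. ∎
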